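\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title[BAPs in general position]{The best approximation pair problem for two arbitrary subsets in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A best approximation pair (BAP) of two subsets of a normed space consists of two points, one in each subset, which are as close as possible. Reem and Censor proved that two disjoint convex subsets of a strictly convex space have at most one BAP if their boundaries contain no parallel intervals, and they gave many sufficient conditions for existence. We show that, for nearly every relative position of the subsets, convexity, strict convexity and compactness can all be dropped. If the space merely admits an equivalent strictly convex norm, then disjoint affine copies of two arbitrary subsets have at most one BAP, outside a $\sigma$-cone supported set of positions. In a Banach space with the Radon--Nikod\'ym property, affine copies of two closed subsets at positive distance have exactly one BAP, to which all minimizing sequences converge, outside a $\sigma$-porous set of positions. This statement characterizes the Radon--Nikod\'ym property. For rigid motions of a Hilbert space and closed subsets, one of them bounded, we prove generic existence and a sharp bound on the number of BAPs, with uniqueness if one subset is convex.
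\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $A$ and $B$ be nonempty subsets of a normed space $X$. A \emph{best approximation pair} (BAP) relative to $(A,B)$ is a pair $(a,b)\in A\times B$ such that
\[
\|a-b\|=\dist(A,B):=\inf\{\|x-y\| \mid x\in A,\ y\in B\}.
\]
For closed convex sets in a Hilbert space the problem was studied by Cheney and Goldstein \cite{CG}. Reem and Censor \cite{RC} survey its history and applications, and treat it in general normed spaces.

Their uniqueness theorem \cite[Theorem 4.5]{RC} concerns a strictly convex space and disjoint finite intersections $A=\bigcap_i A_i$ and $B=\bigcap_j B_j$ of convex sets. It gives at most one BAP if no nondegenerate interval in any $\partial A_i$ is strictly parallel to one in any $\partial B_j$. For a general norm they require both sets to be strictly convex \cite[Theorem 4.2]{RC}. Their existence theorem \cite[Theorem 5.1]{RC} lists 32 sufficient conditions, most of which involve compactness, weak closedness, proximinality or convexity. Other uniqueness criteria for convex sets are due to Pai \cite{Pai} and Luo \cite{Luo}. Ivanov \cite{Ivanov} gives sharp conditions for well-posedness in terms of prox-regularity and of summands of the ball.

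A second line of research concerns generic statements. Stechkin \cite{Stechkin} proved that most points of a uniformly convex Banach space have a unique nearest point in a given closed set, and the exceptional set is $\sigma$-porous \cite{DMP91}. By results of Lau \cite{Lau} and Konyagin \cite{Konyagin}, generic existence of nearest points holds for all closed sets exactly in the reflexive spaces with the Kadec--Klee property. The two-set versions in \cite{DMP92,Li,LiXu} fix one set and let the other range over a space of convex sets with the Hausdorff metric, under geometric assumptions on the norm. They give no information about the copies of a prescribed set.

For prescribed \emph{convex} sets in $\R^n$ more is known. The method of Ewald, Larman and Rogers \cite{ELR} shows that after almost every rotation of one of two convex bodies, the bodies have no parallel intervals in parallel supporting hyperplanes \cite[Section 2.3]{Schneider}. This yields generic uniqueness. Generic existence follows from the fact that the image of a closed convex set is closed for all linear maps outside a $\sigma$-porous set \cite{DP}.

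\subsection{Contributions and motivation}
The hypotheses of \cite[Theorem 4.5]{RC} restrict three things: the norm, the shapes of the sets, and their relative orientation. Our purpose is to show that a restriction on the position alone suffices, both for uniqueness and for existence, and that it excludes very few positions. We fix $A$ and $B$ and consider their copies $gA$ and $hB$, where $g$ and $h$ are affine homeomorphisms or rigid motions.

\begin{enumerate}[(a)]
\item Suppose that $X$ admits an equivalent strictly convex norm; distances are still measured in the original norm. For \emph{arbitrary} $A$ and $B$, the pairs $(g,h)$ for which the copies are disjoint and have several BAPs form a $\sigma$-cone supported set (Theorem \ref{thm:unique}). In finite dimensions this set has codimension at least one, which is optimal.

\item For any norm on $\R^n$, the codimension one conclusion holds within the group of rigid motions, provided that one of the sets is convex (Theorem \ref{thm:rigidfinite}).

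\item Suppose that $X$ is a Banach space with the Radon--Nikod\'ym property and that $A$ and $B$ are closed, possibly unbounded. Outside a $\sigma$-porous set of pairs $(g,h)$, copies at positive distance have a unique BAP, to which all minimizing sequences converge. In every other Banach space there are closed sets none of whose disjoint copies have a BAP (Theorem \ref{thm:RNP}).

\item In a Hilbert space, rigid motions already give generic existence for closed sets at positive distance, one of them bounded. Generic uniqueness is false here. However, generically the BAPs lie on one line and their number obeys a sharp bound, and there is just one if either set is convex (Theorem \ref{thm:Hilbert}). Two unbounded convex sets are covered as well.
\end{enumerate}

Translations do not suffice for these conclusions, even in Hilbert spaces (Example \ref{ex:translations}). Thus the two-set problem differs from Stechkin's.

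Results (a)--(d) do not decide whether one specified position is good. For convex sets we therefore add an elementary criterion, valid for every norm, which is necessary and sufficient for all disjoint translates to have at most one BAP (Proposition \ref{prop:faces}). That proposition implies both \cite[Theorem 4.2]{RC} and \cite[Theorem 4.5]{RC}. The sources of our methods are described in Remarks \ref{rem:tools} and \ref{rem:unique}.

\subsection{Paper layout}
Section \ref{sec:prelim} fixes the notation and quotes two known theorems. Section \ref{sec:aux} states four lemmata, which are proved in the Appendix. Uniqueness is treated in Section \ref{sec:unique} and existence in Section \ref{sec:exist}. The examples in Section \ref{sec:examples} show the role of the hypotheses.

\section{Preliminaries}\label{sec:prelim}

All spaces are real and $X\neq\{0\}$. The closed unit ball of $X$ is $D_X$, and $\BB(q,r)$ denotes an open ball in a metric space. A sequence $((a_k,b_k))_k$ in $A\times B$ is \emph{minimizing} if $\|a_k-b_k\|\to\dist(A,B)$. We call $(A,B)$ \emph{well posed} if there is a unique BAP and every minimizing sequence converges to it in norm. For closed sets it is enough that every minimizing sequence converges, since two such sequences can be interlaced.

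A continuous affine map $gx=Tx+t$ of $X$ has the norm $\|g\|:=\|T\|+\|t\|$. Let $\cP$ be the space of all pairs $p=(g,h)$ of such maps, with $\|p\|:=\|g\|+\|h\|$. We call $p$ a \emph{placement} if $g$ and $h$ are homeomorphisms of $X$. If $X$ is complete, then the placements form an open subset of the Banach space $\cP$. For a Hilbert space, $\cR$ denotes the group of \emph{rigid motions}, that is, of surjective affine isometries. It is complete in the metric $\|g-g'\|$.

We give $X^2$ the maximum norm and put $p[z]:=ga-hb$ for $z=(a,b)\in X^2$. This expression is linear in $p$, and
\begin{equation}\label{eq:lip}
\|p[z]\|\le\|p\|\max\{1,\|z\|\}.
\end{equation}
For $f\in(X^2)^*$, $\beta\in\R$ and $v\in X$ there is $e\in\cP$ such that
\begin{equation}\label{eq:rankone}
e[z]=(f(z)+\beta)v\quad(z\in X^2),\qquad \|e\|=(\|f\|+|\beta|)\|v\|.
\end{equation}
Indeed, take the maps $x\mapsto(f(x,0)+\beta)v$ and $x\mapsto-f(0,x)v$. Given $A$ and $B$, $R\in\N$ and $\delta\geq0$, let
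\begin{gather*}
Z_R:=\{z\in A\times B\mid\|z\|\le R\},\qquad d_R(p):=\inf_{z\in Z_R}\|p[z]\|,\\
Z_R(p,\delta):=\{z\in Z_R\mid\|p[z]\|\le d_R(p)+\delta\}.
\end{gather*}
Only $R\geq 1$ with $Z_R\ne\emptyset$ are considered. By \eqref{eq:lip}, $d_R$ is $R$-Lipschitz.

A subset $M$ of a metric space $(\cM,\rho)$ is \emph{porous at} $p$ if there is $c>0$ such that, for arbitrarily small $s>0$, some ball $\BB(q,cs)$ with $\rho(p,q)\le s$ misses $M$. It is \emph{porous} if it is porous at each of its points. This is a local notion, so it can be checked in any open subset containing $M$. A subset $M$ of a normed space is \emph{cone supported} if for every $p\in M$ there are $e\ne0$ and $c>0$ such that $\BB(p+se,cs)$ misses $M$ for all small $s>0$. The prefix $\sigma$ indicates a countable union.

Cone supported sets are porous. A $\sigma$-porous set is of the first category, and in finite dimensions it has measure zero. In a finite-dimensional space, a $\sigma$-cone supported set is covered by countably many Lipschitz hypersurfaces, that is, graphs of Lipschitz functions over hyperplanes \cite{Zajicek}.

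A bounded closed convex subset of a Banach space has the \emph{Radon--Nikod\'ym property} (RNP) if each of its nonempty subsets has slices of arbitrarily small diameter. A Banach space has the RNP if its unit ball does. Weakly compact convex sets, reflexive spaces and separable dual spaces have the RNP, and $X^2$ has it if $X$ does \cite{DU}. We use the following two results.

\begin{thm}[Stegall \cite{Stegall}]\label{thm:Stegall}
Let $C\neq\emptyset$ be a bounded closed convex set with the RNP in a Banach space $W$, and let $\phi:C\to\R$ be lower semicontinuous and bounded below. Then for a dense set of $f\in W^*$ the diameter of $\{w\in C\mid(\phi-f)(w)\le\inf_C(\phi-f)+\theta\}$ tends to $0$ as $\theta\downarrow0$.
\end{thm}

\begin{thm}[Huff and Morris \cite{HM}; see also {\cite[Section VII.4]{DU}}]\label{thm:HM}
A Banach space without the RNP contains a nonempty bounded closed set on which no nonzero continuous linear functional attains its supremum.
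\end{thm}

\section{Auxiliary results}\label{sec:aux}

The first lemma says that a small change of placement can force all almost optimal pairs into a halfspace. It uses no property of the norm.

\begin{lem}\label{lem:tilt}
Let $p\in\cP$ satisfy $d:=d_R(p)>0$, let $z_0\in Z_R$, and let $f\in(X^2)^*$ with $\|f\|\le1$. There is $e\in\cP$ with $0<\|e\|\le2R$ and the following property. If
\[
\eta>0,\quad 0<s\le\frac d{2R},\quad\delta=\frac{s\eta}4,\quad z_0\in Z_R(p,\delta),\quad\|q-(p+se)\|\le\frac\delta R,
\]
then $f\geq f(z_0)-\eta$ on $Z_R(q,\delta)$.
\end{lem}

The next two lemmata are of a known type.

\begin{lem}\label{lem:ridge}
Let $F$ be locally Lipschitz on an open subset of $\R^m$. Let $M$ be the set of points $p$ for which there is $e\in\R^m$ with $F(p+se)\le F(p)-|s|$ for all real $s$ near $0$. Then $M$ is covered by countably many Lipschitz hypersurfaces.
\end{lem}

\begin{lem}\label{lem:kernel}
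A subset of a metric space which is not $\sigma$-porous contains a nonempty set which is porous at none of its points.
\end{lem}

The last lemma turns a conclusion like that of Lemma \ref{lem:tilt} into a porosity statement. It needs no linear structure on the parameters, which will allow us to use it on $\cR$.

\begin{lem}\label{lem:principle}
Let $(\cM,\rho)$ be a metric space and $C$ a bounded closed convex set with the RNP in a Banach space $W$. For $p\in\cM$ and $\delta>0$ let $\emptyset\ne\Omega(p,\delta)\subseteq C$, where these sets shrink as $\delta$ decreases. Suppose that for all $p\in\cM$ and $\eta>0$ there is $c>0$ such that, for every sufficiently small $s>0$, some $\delta>0$ satisfies:
\begin{enumerate}
\item[\textup{(T)}] for all $w\in\Omega(p,\delta)$ and $f\in D_{W^*}$ there is $q\in\cM$ with $\rho(p,q)\le s$ such that $f\geq f(w)-\eta$ on $\Omega(p',\delta)$ for every $p'\in\BB(q,cs)$.
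\end{enumerate}
Then $\lim_{\delta\downarrow0}\diam\Omega(p,\delta)=0$ for all $p$ outside a $\sigma$-porous subset of $\cM$.
\end{lem}

\begin{remark}\label{rem:tools}
The rank one perturbation behind Lemma \ref{lem:tilt} comes from the theory of norm attaining operators \cite{Stegall}. Chakraborty \cite{Chak} used Stegall's theorem to obtain the density of minimum attaining operators, and \cite{GMMR} characterizes the RNP in terms of such operators. Lemma \ref{lem:ridge} is the usual cone argument. Lemma \ref{lem:kernel}, and its use in nonseparable spaces, follow Zaj\'{\i}\v{c}ek \cite{Zajicek}.
\end{remark}

\section{Uniqueness of the best approximation pair}\label{sec:unique}

In this section the sets need not be closed or bounded.

\begin{thm}\label{thm:unique}
Let $A$ and $B$ be nonempty subsets of a normed space $X$, and suppose that the linear span $Y$ of $A\cup B$ admits an equivalent strictly convex norm. Then the placements $(g,h)$ for which $gA$ and $hB$ are disjoint and have more than one BAP form a $\sigma$-cone supported subset of $\cP$. In particular, if $\dim X<\infty$, then for every norm these placements are covered by countably many Lipschitz hypersurfaces.
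\end{thm}

\begin{proof}
By taking an $\ell_2$-sum and rescaling, we obtain a strictly convex norm $|\cdot|$ on $Y^2$ with $|z|\le\|z\|$. For $R\in\N$ and rational numbers $0<r<r'$, let $M(R,r,r')$ be the set of $p\in\cP$ such that $d_R(p)>0$ and there are $z_0,z_1\in Z_R(p,0)$ with
\begin{equation}\label{eq:gap}
\left|\tfrac12(z_0+z_1)\right|<r<r'<|z_0|.
\end{equation}

These countably many sets cover the placements in question. Indeed, let $p$ be such a placement, and let $z_0\ne z_1$ in $A\times B$ be the preimages of two BAPs, with $|z_1|\le|z_0|$. For large $R$ both lie in $Z_R(p,0)$, and $d_R(p)=\|p[z_0]\|>0$ by disjointness. Strict convexity gives $|\frac12(z_0+z_1)|<|z_0|$, so suitable $r$ and $r'$ exist.

It remains to show that $M:=M(R,r,r')$ is cone supported. Let $p\in M$, with $z_0$ as in \eqref{eq:gap}. Choose a linear functional $f$ on $Y^2$ with $f\le|\cdot|$ and $f(z_0)=|z_0|$, and extend it to $X^2$ with $\|f\|\le1$. Take $e$ from Lemma \ref{lem:tilt} and put $\eta:=r'-r$. If $s>0$ is small and $q\in\BB(p+se,s\eta/(4R))$, then $f\geq|z_0|-\eta>r$ on $Z_R(q,0)$. Therefore all $z,z'\in Z_R(q,0)$ satisfy
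\[
\left|\tfrac12(z+z')\right|\geq\tfrac12\big(f(z)+f(z')\big)>r,
\]
and so $q\notin M$.
\end{proof}

In the next theorem the sets are only rotated, reflected and translated. The group $\cR$ refers to the standard inner product, whereas distances are measured in an arbitrary norm.

\begin{thm}\label{thm:rigidfinite}
Let $A$ and $B$ be nonempty subsets of $\R^n$, equipped with any norm. There is a set $E\subseteq\cR^2$, covered in local coordinates by countably many Lipschitz hypersurfaces, such that the following holds whenever $(g,h)\in\cR^2\setminus E$ and $gA\cap hB=\emptyset$.
\begin{enumerate}[(i)]
\item All BAPs $(x,y)$ relative to $(gA,hB)$ have the same difference $x-y$.
\item If $A$ or $B$ is convex, then there is at most one BAP relative to $(gA,hB)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p=(g,h)\in\cR^2$ give disjoint copies, and let $(x_0,y_0)$ and $(x_1,y_1)$ be distinct BAPs which violate (i) or (ii). Put $v_i:=x_i-y_i$ and $d:=\|v_0\|=\|v_1\|>0$. Choose $R$ so that the preimages of both pairs lie in $Z_R$. Then $d_R(p)=d$. We shall find a smooth curve $s\mapsto p_s$ in $\cR^2$ with $p_0=p$ and
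\begin{equation}\label{eq:ridge}
d_R(p_s)\le(1-|s|)d+O(s^2)\qquad(s\to0).
\end{equation}
This suffices. In local coordinates $p_s=p+se+O(s^2)$ and $d_R$ is locally Lipschitz. After rescaling $e$, the point $p$ therefore lies in the set $M$ of Lemma \ref{lem:ridge} for $F=d_R$. We take for $E$ the union of these sets over all $R$ and over a countable atlas.

If $\xi\ne0$ and $S$ runs through the skew-symmetric matrices, then $S\xi$ runs through $\xi^\perp$. Hence every vector has the form $S\xi+(\mu-\mu')\xi$ with $S$ skew-symmetric and $\mu,\mu'\geq0$.

\emph{Case 1: $\xi:=v_1-v_0\ne0$.} Write $v_0+v_1=S\xi+(\mu_0-\mu_1)\xi$ with $\mu_0,\mu_1\geq0$. Then a single vector $t$ satisfies both
\[
Sv_0+t=-v_0+\mu_0\xi\qquad\text{and}\qquad Sv_1+t=v_1+\mu_1\xi.
\]
Let $p_s:=(\exp(sS)g+st,\ \exp(sS)h)$. For small $s>0$, the difference vector of the pair with index $0$ under $p_s$, and that of the pair with index $1$ under $p_{-s}$, are respectively
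\[
(1-s-s\mu_0)v_0+s\mu_0v_1+O(s^2)\quad\text{and}\quad(1-s-s\mu_1)v_1+s\mu_1v_0+O(s^2).
\]
The triangle inequality gives \eqref{eq:ridge}.

\emph{Case 2: $v_0=v_1$ and one of the sets is convex.} By symmetry let it be $A$. Now $\xi:=x_1-x_0\ne0$. Write $v_0+v_1=S\xi+(\mu_1-\mu_0)\xi$ with $\mu_0,\mu_1\geq0$, and choose $t$ with
\[
Sx_0+t+\mu_0\xi=-v_0\qquad\text{and}\qquad Sx_1+t+\mu_1\xi=v_1.
\]
Let $p_s:=(\exp(sS)g+st,\ h)$. For small $s>0$ the preimages under $p$ of $(x_0+s\mu_0\xi,y_0)$ and $(x_1-s\mu_1\xi,y_1)$ lie in $Z_R$, by convexity. Under $p_s$ the first has difference vector $(1-s)v_0+O(s^2)$. Under $p_{-s}$ the second has difference vector $(1-s)v_1+O(s^2)$. Again \eqref{eq:ridge} follows.
\end{proof}

When both sets are convex, the bad orientations can be described exactly. For a convex set $C$ and $f\in X^*$, let $C^f$ be the set of maximizers of $f$ on $C$, and let $L(C)$ be the linear span of $C-C$. Call a functional $f$ of norm one \emph{singular} if $A^{-f}$, $B^f$ and $D_X^f$ are nonempty and the sum $L(A^{-f})+L(B^f)+L(D_X^f)$ is not direct.

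\begin{prop}\label{prop:faces}
Let $A$ and $B$ be nonempty convex subsets of a normed space.
\begin{enumerate}[(i)]
\item If $A$ and $B$ are disjoint and have more than one BAP, then there is a singular $f$ with $\inf f(A)>\sup f(B)$.
\item There is at most one BAP relative to $(A,B+t)$ for every $t$ with $A\cap(B+t)=\emptyset$ if and only if no functional is singular.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $(a_0,b_0)$ and $(a_1,b_1)$ be distinct BAPs, so that $d:=\dist(A,B)>0$. Separating $A-B$ from $\BB(0,d)$, we find $f$ of norm one with $f\geq d$ on $A-B$. Then $f(a_i-b_i)=d$. Hence $a_i\in A^{-f}$, $b_i\in B^f$ and $u_i:=(a_i-b_i)/d\in D_X^f$. The relation $(a_1-a_0)-(b_1-b_0)-d(u_1-u_0)=0$ shows that $f$ is singular.

(ii) Singularity is unaffected by translating $B$, so (i) gives the ``if'' part. Conversely, let $f$ be singular. For a nonempty convex set $C$, the set $C-C$ is convex and symmetric, so it contains all small multiples of any vector of $L(C)$. By scaling a nontrivial relation we thus find $a_i\in A^{-f}$, $b_i\in B^f$ and $u_i\in D_X^f$ with
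\[
(a_1-a_0)-(b_1-b_0)=u_1-u_0,\qquad(a_0,b_0)\ne(a_1,b_1).
\]
Put $t:=a_0-b_0-u_0$. Then $f\geq f(u_0)=1$ on $A-(B+t)$, and $a_i-(b_i+t)=u_i$. So $\dist(A,B+t)=1$, and both pairs $(a_i,b_i+t)$ are BAPs.
\end{proof}

\begin{remark}\label{rem:unique}
\begin{enumerate}[(i)]
\item The hypothesis of Theorem \ref{thm:unique} holds in every space allowed in \cite[Theorem 4.5]{RC}. It also holds in all reflexive spaces, in $\ell_\infty$, and for separable subsets of any normed space \cite{DGZ}. We do not know whether it can be omitted. The use of an auxiliary strictly convex norm is adapted from work of Kenderov \cite{Kenderov} and Zaj\'{\i}\v{c}ek \cite{Zajicek} on the single-valuedness of monotone operators.

\item Proposition \ref{prop:faces} rests on the same separation argument as the criteria in \cite{Pai}. If $A$ and $B$ are strictly convex, then $A^{-f}$ and $B^f$ have at most one point each, so no $f$ is singular. This gives \cite[Theorem 4.2]{RC}.

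\item If $X$ is strictly convex, then $L(D_X^f)=\{0\}$ for the functional $f$ in Proposition \ref{prop:faces}(i). Hence $A^{-f}\subseteq\partial A$ and $B^f\subseteq\partial B$ contain parallel nondegenerate intervals. They lie in different level sets of $f$, so they are strictly parallel. If $A$ is a finite intersection of convex sets $A_i$, then the midpoint of the first interval fails to be interior to some $A_i$, and by convexity the whole interval lies in $\partial A_i$. The same applies to $B$. This gives \cite[Theorem 4.5]{RC}.
\end{enumerate}
\end{remark}

\section{Existence of a best approximation pair}\label{sec:exist}

We first determine the Banach spaces in which general position guarantees a BAP.

\begin{thm}\label{thm:RNP}
For a Banach space $X$ the following are equivalent.
\begin{enumerate}[(i)]
\item $X$ has the RNP.
\item For all nonempty closed $A,B\subseteq X$ there is a $\sigma$-porous set $E\subseteq\cP$ such that $(gA,hB)$ is well posed for every placement $(g,h)\notin E$ with $\dist(gA,hB)>0$.
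\item For every nonempty bounded closed set $A$ and every closed halfspace $B$ there is a placement $(g,h)$ for which $gA$ and $hB$ are disjoint and have a BAP.
\end{enumerate}
If these conditions hold, and the sets in \textup{(ii)} are convex and one of them is bounded, then $E$ can be chosen so that a BAP exists for every placement outside $E$, whatever the distance.
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Put $d(p):=\inf\{\|p[z]\|\mid z\in A\times B\}$ for $p\in\cP$.

\emph{Step 1: bounded parts.} Fix $R$. We apply Lemma \ref{lem:principle} to the open set $\cM:=\{p\in\cP\mid d_R(p)>0\}$, with $C:=RD_{X^2}$ and $\Omega(p,\delta):=Z_R(p,\delta)$. Lemma \ref{lem:tilt}, used with $s/(2R)$ in place of $s$, gives (T) with
\[
q=p+\frac s{2R}\,e,\qquad\delta=\frac{s\eta}{8R},\qquad c=\frac\eta{8R^2}.
\]
Hence there is a $\sigma$-porous set $E_R\subseteq\cP$ such that $\diam Z_R(p,\delta)\to0$ as $\delta\downarrow0$, whenever $d_R(p)>0$ and $p\notin E_R$.

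\emph{Step 2: escape to infinity.} For $m\in\N$ let $U_m$ be the set of $p\in\cP$ such that $d(p)\geq1/m$ and there are $z_k\in A\times B$ with $\|z_k\|\to\infty$ and $\|p[z_k]\|\to d(p)$. We claim that $U_m$ is porous.

Take such $p$ and $z_k$. We may assume that $\|z_k\|\geq1$ and $\|p[z_k]\|\le K$ for all $k$. Choose $f_k$ of norm one with $f_k(z_k)=\|z_k\|$. By \eqref{eq:rankone} there is $e_k\in\cP$ with
\[
e_k[z]=-\frac{f_k(z)}{\|z_k\|}\,p[z_k],\qquad\|e_k\|\le s_k:=\frac K{\|z_k\|}\to0.
\]
We have $(p+e_k)[z_k]=0$. By \eqref{eq:lip}, every $q\in\BB(p+e_k,s_k/(mK))$ satisfies $d(q)\le\|q[z_k]\|<1/m$. These balls miss $U_m$, which proves the claim.

\emph{Step 3.} Let $E:=\bigcup_RE_R\cup\bigcup_mU_m$, and let $p=(g,h)\notin E$ be a placement with $d(p)>0$. Let $(z_k)$ be the preimage of a minimizing sequence for $(gA,hB)$. Since $p$ lies in no $U_m$, this sequence is contained in some $Z_R$, and then $d_R(p)=d(p)$. By Step 1 it is a Cauchy sequence. Thus every minimizing sequence converges, and $(gA,hB)$ is well posed.

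(ii)$\Rightarrow$(iii). Write $B=\{x\mid f(x)\geq\beta\}$ with $0\ne f\in X^*$. Since $A$ is bounded, the placements with $\sup f(h^{-1}gA)<\beta$ form a nonempty open subset of $\cP$, and they give copies at positive distance. By Baire's theorem one of them lies outside $E$.

(iii)$\Rightarrow$(i). Let $A\ne\emptyset$ be bounded and closed, let $B$ be a closed halfspace, and take $(g,h)$ from (iii). Write $hB=\{x\mid f(x)\geq\beta\}$ with $\|f\|=1$, and $gx=Tx+t$. The distance from $x\in gA$ to $hB$ is $\beta-f(x)$. As a BAP exists, $f$ attains its supremum on $gA$. So the nonzero functional $f\circ T$ attains its supremum on $A$. Theorem \ref{thm:HM} gives (i).

We turn to the last assertion. Minimizing sequences are now bounded. Hence a placement with distance zero and no BAP belongs to one of the sets
\[
V_R:=\{p\in\cP\mid d_R(p)=0,\ 0\notin p[Z_R]\},
\]
and it suffices to show that $V_R$ is porous. Let $p\in V_R$, and let $\Gamma$ be the closure of the convex set $p[Z_R]$.

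Suppose that $rD_X\subseteq\Gamma$ for some $r>0$. Put $u_0:=0$. Given $u_k$ with $\|u_k\|\le2^{-k-1}r$, choose $z_{k+1}\in Z_R$ with $\|p[z_{k+1}]+2^{k+1}u_k\|\le r/2$. Then $u_{k+1}:=u_k+2^{-k-1}p[z_{k+1}]$ has norm at most $2^{-k-2}r$. The point $z:=\sum_{k\geq1}2^{-k}z_k$ lies in the bounded closed convex set $Z_R$, and $p[z]=\lim u_k=0$. This contradicts $p\in V_R$.

Thus for every $s>0$ some point of norm less than $s/4$ lies outside $\Gamma$. By separation there is $f$ of norm one with $f\geq-s/4$ on $\Gamma$. Take a unit vector $v$ with $f(v)\geq3/4$, and let $q:=(g+sv,h)$, where $p=(g,h)$. Then $\|q-p\|=s$ and $d_R(q)\geq s/2$. So $d_R>0$ on $\BB(q,s/(2R))$, and this ball misses $V_R$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorem \ref{thm:RNP} applies to all closed subsets of a reflexive space, under any equivalent norm. No weak closedness, boundedness or coercivity is assumed in (ii), in contrast with the conditions for reflexive spaces in \cite[Theorem 5.1]{RC}. The theorem also applies to nonreflexive spaces such as $\ell_1$, although every such space contains two bounded closed convex sets without a BAP \cite[Theorem 4]{Lin}.

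\item In Step 1 one may take for $C$ the closed convex hull of $Z_R$. By Krein's theorem, the conclusion of (ii) therefore holds in \emph{every} Banach space for closed sets whose bounded subsets are relatively weakly compact.
\end{enumerate}
\end{remark}

The perturbations \eqref{eq:rankone} are not available among rigid motions. To first order, a rigid motion detects only the ``force'' $x-y$ and the ``torque'' $(x-y)\wedge y$ of a pair $(x,y)$. These determine the pair up to sliding along the line through $x$ and $y$, which explains the form of the next theorem.

\begin{thm}\label{thm:Hilbert}
Let $A$ and $B$ be nonempty closed subsets of a Hilbert space $H$. Suppose that one of them is bounded, or that both are convex. Then there is a $\sigma$-porous set $E\subseteq\cR$ such that the following holds for every $g\in\cR\setminus E$ with $d:=\dist(A,gB)>0$.
\begin{enumerate}[(i)]
\item Every minimizing sequence for $(A,gB)$ has a subsequence which converges in norm to a BAP. In particular, a BAP exists.
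\item The points of all the BAPs lie on one line, and two distinct BAPs differ by a translation of length at least $2d$ along it. Hence the number of BAPs is at most
\[
1+\frac{\min\{\diam A,\diam B\}}{2d}.
\]
\item If $A\cap\conv(gB)=\emptyset$ or $\conv(A)\cap gB=\emptyset$, in particular if one of the sets is convex, then $(A,gB)$ is well posed.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cS$ be the Hilbert space of skew-symmetric Hilbert--Schmidt operators on $H$. Its norm dominates the operator norm. For $x,y\in H$ define $x\wedge y\in\cS$ by $(x\wedge y)u:=\frac12(\langle y,u\rangle x-\langle x,u\rangle y)$. Then
\begin{equation}\label{eq:wedge}
\langle x\wedge y,S\rangle=\langle x,Sy\rangle\quad(S\in\cS),\qquad 2\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2.
\end{equation}
We identify the Hilbert space $W:=H\oplus\cS$ with its dual.

\emph{Step 1: force and torque.} Fix $R$, and let $\cM:=\{g\in\cR\mid\|g0\|<R\}$, an open subset of $\cR$. For $z=(a,b)\in Z_R$ put
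\begin{gather*}
Q_g(z):=\|a-gb\|^2,\qquad w_g(z):=\big(a-gb,\ (a-gb)\wedge gb\big),\\
\Omega(g,\delta):=\{w_g(z)\mid z\in Z_R,\ Q_g(z)\le\textstyle\inf_{Z_R}Q_g+\delta\}.
\end{gather*}
For $g\in\cM$ these sets lie in a fixed closed ball $C$ of $W$. We verify the hypothesis of Lemma \ref{lem:principle}.

For $f=(u,S)\in D_W$ and $0<s\le1$ let $g_s:=\exp(sS)g+su\in\cR$. There is $L\geq1$, depending only on $R$, such that for all $g,g'\in\cM$ and $z\in Z_R$,
\begin{gather}
\|g_s-g\|\le Ls,\qquad|Q_{g_s}(z)-Q_g(z)+2sf(w_g(z))|\le Ls^2,\label{eq:first}\\
|Q_{g'}(z)-Q_g(z)|+\|w_{g'}(z)-w_g(z)\|\le L\|g'-g\|.\label{eq:second}
\end{gather}
The expansion in \eqref{eq:first} follows from $g_sb=gb+s(Sgb+u)+O(s^2)$ and from the identity $f(w_g(z))=\langle a-gb,Sgb+u\rangle$, given by \eqref{eq:wedge}. The other two estimates hold because $\|\exp(sS)-I\|\le s$ and all the vectors involved are bounded in terms of $R$.

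Fix $g\in\cM$ and $\eta>0$, and put $c:=\eta/(2L)$. Let $s\le1$ be so small that the ball $\BB(g,(L+c)s)$ of $\cR$ lies in $\cM$ and $(1+L+L(L+c))s\le\eta/2$. Let $g'\in\BB(g_s,cs)$. Let $z_0$ and $z$ minimize $Q_g$ and $Q_{g'}$, respectively, on $Z_R$ up to an error $s^2$. By \eqref{eq:first} and \eqref{eq:second}, the function $Q_{g'}$ differs from $Q_g-2sf\circ w_g$ by at most $Ls^2+Lcs$ on $Z_R$. The inequalities $Q_{g'}(z)\le Q_{g'}(z_0)+s^2$ and $Q_g(z_0)\le Q_g(z)+s^2$ now give
\[
2s\big(f(w_g(z_0))-f(w_g(z))\big)\le2s^2+2Ls^2+2Lcs.
\]
Since $\|w_{g'}(z)-w_g(z)\|\le L(L+c)s$, we obtain $f(w_{g'}(z))\geq f(w_g(z_0))-\eta$. This is (T) with $q=g_s$ and $\delta=s^2$, at the scale $Ls$ and with the constant $c/L$. Hence $\diam\Omega(g,\delta)\to0$ for all $g\in\cM$ outside a $\sigma$-porous set $E_R$.

\emph{Step 2: escape to infinity.} Let $U_m$ be the set of $g\in\cR$ such that $\dist(A,gB)\geq1/m$ and $(A,gB)$ has an unbounded minimizing sequence. It is empty if one of the sets is bounded. We show that it is porous if both are convex.

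Let $g\in U_m$, and take a minimizing sequence $((x_k,y_k))_k$ with $\|y_k\|\to\infty$. Let $v$ be the element of least norm in the closure of $A-gB$. Then $\langle x-y,v\rangle\geq\|v\|^2$ for all $x\in A$ and $y\in gB$. Consequently
\[
\|x_k-y_k-v\|^2\le\|x_k-y_k\|^2-\|v\|^2\to0.
\]
Moreover, $\langle x_k,v\rangle$ is bounded below and $\langle y_k,v\rangle$ is bounded above. Their difference is bounded, so both are bounded. It follows that
\[
\|x_k\|-\|y_k\|=\frac{\langle x_k-y_k-v,\,x_k+y_k\rangle+\langle v,\,x_k+y_k\rangle}{\|x_k\|+\|y_k\|}\to0.
\]
As $\|x_k-y_k\|\to\|v\|>0$, the vectors $x_k$ and $y_k$ are linearly independent for large $k$. Let $O_k$ be the rotation of their span which takes $y_k/\|y_k\|$ to $x_k/\|x_k\|$, extended by the identity on the orthogonal complement. Then $\|x_k-O_ky_k\|\to0$ and
\[
\|O_k-I\|=\left\|\frac{x_k}{\|x_k\|}-\frac{y_k}{\|y_k\|}\right\|\le\frac{2\|x_k-y_k\|}{\|y_k\|}.
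\]
Thus $\|O_kg-g\|\le s_k:=K/\|y_k\|$ for some constant $K>0$. For large $k$ the point $b_k:=g^{-1}y_k$ satisfies $1\le\|b_k\|\le2\|y_k\|$, and so every $g'\in\BB(O_kg,s_k/(4mK))$ satisfies
\[
\|x_k-g'b_k\|\le\|x_k-O_ky_k\|+\frac1{2m}<\frac1m.
\]
These balls miss $U_m$, which is therefore porous.

\emph{Step 3.} Let $E:=\bigcup_RE_R\cup\bigcup_mU_m$, and let $g\notin E$ with $d>0$. Every minimizing sequence $((x_k,y_k))_k$ is bounded. By Step 1 with $R$ large, both $x_k-y_k$ and $(x_k-y_k)\wedge y_k$ converge. Let $v$ be the first limit, so that $\|v\|=d$. As $(y_k)$ is bounded, $v\wedge y_k$ converges too. If $\Pi$ is the orthogonal projection onto $v^\perp$, then \eqref{eq:wedge} gives $\sqrt2\,\|v\wedge y\|=d\|\Pi y\|$ for all $y$. Hence $\Pi y_k$ converges. The remaining component of $y_k$ is bounded and lies in $\R v$. So a subsequence of $((x_k,y_k))_k$ converges, and its limit is a BAP since the sets are closed. This proves (i).

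Now apply the preceding paragraph to a sequence which alternates between two distinct BAPs. It shows that they can be written as $(x,y)$ and $(x+\lambda v,y+\lambda v)$, with $v=x-y$ and $\lambda>0$. Since
\[
d\le\|x-(y+\lambda v)\|=|1-\lambda|\,d,
\]
we have $\lambda\geq2$, which proves (ii). Furthermore, $x\in[y,y+\lambda v]$ and $y+\lambda v\in[x,x+\lambda v]$. So each of the two sets meets the convex hull of the other. Under the assumption of (iii) the BAP is therefore unique, and (i) gives well-posedness.
\end{proof}

When $B$ is a point, Theorem \ref{thm:Hilbert} corresponds to the Hilbert space case of \cite{Stechkin,DMP91}. For two convex sets it has the following consequence.

\begin{cor}\label{cor:AP}
Let $A$ and $B$ be nonempty closed convex subsets of a Hilbert space. For every rigid motion $g$ outside a $\sigma$-porous set, if $\dist(A,gB)>0$, then the alternating projections onto $A$ and $gB$ converge in norm to the unique BAP, from every starting point.
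\end{cor}

\begin{proof}
For any two nonempty closed convex sets, the consecutive alternating projections form a minimizing sequence \cite[Section 4]{BB}. Apply Theorem \ref{thm:Hilbert}(iii).
\end{proof}

Exceptional motions do occur in Corollary \ref{cor:AP}, even when a BAP exists. To see this, put the two sets of Hundal's example \cite{Hundal} in two parallel hyperplanes.

\section{Illustrative examples and counterexamples}\label{sec:examples}

\begin{example}\label{ex:translations}
Translations give neither generic uniqueness nor generic existence. In the Euclidean plane, $[0,1]\times\{0\}$ and every small translate of $[0,1]\times\{1\}$ have infinitely many BAPs. Next, let $e_0,e_1,\ldots$ be orthonormal, and consider the bounded closed sets
\[
A:=\{e_k+(1+1/k)e_0\mid k\geq1\},\qquad B:=\{e_k\mid k\geq1\}.
\]
Let $\|t\|<1/4$. The distances between points of $A$ and $B+t$ with the same index decrease strictly to $\|e_0-t\|<5/4$. All other distances exceed $\sqrt3-1/4>5/4$. So $(A,B+t)$ has no BAP. By Theorem \ref{thm:Hilbert}(iii), there are rigid motions $g$ arbitrarily near the identity for which $(A,gB)$ is well posed.
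\end{example}

\begin{example}
Both sets must be allowed to move in Theorems \ref{thm:unique}, \ref{thm:rigidfinite} and \ref{thm:RNP}. In $(\R^2,\|\cdot\|_\infty)$, every point outside the halfplane $\{x_2\le0\}$ has infinitely many nearest points in it. Codimension one is also optimal. For $A=\{-1,1\}$ and $B=\{0\}$ in $\R$, uniqueness fails exactly when $g0=h0$.
\end{example}

\begin{example}
In Theorem \ref{thm:RNP}(ii), positive distance cannot be weakened to disjointness. Let $A=B=\mathbb Z\subseteq\R$. For almost every placement the copies are disjoint and the ratio of the slopes of $g$ and $h$ is irrational. The distance is then zero and is not attained.
\end{example}

\begin{example}
The bound in Theorem \ref{thm:Hilbert}(ii) is sharp, and convexity cannot be dropped from Theorem \ref{thm:rigidfinite}(ii). Let $N\in\N$, and in any Hilbert space put
\[
A:=\{x\mid\|x\|\in\{1,3,\ldots,2N+1\}\},\qquad B:=\{x\mid\|x\|\in\{0,2,\ldots,2N\}\}.
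\]
For $g\in\cR$ we have $gB=B+t$ with $t:=g0$. Suppose that $0<\|t\|<1$, and let $u:=t/\|t\|$. All $a\in A$ and $b\in B$ satisfy
\[
\|a-b-t\|\geq\|a-b\|-\|t\|\geq\big|\|a\|-\|b\|\big|-\|t\|\geq1-\|t\|.
\]
Equality holds throughout exactly when $b=2ju$ and $a=(2j+1)u$ for an integer $j$ with $|j|\le N$. So there are exactly $2N+1$ BAPs on an open set of motions. The bound in the theorem equals $1+2N/(1-\|t\|)$, whose integer part is $2N+1$ for small $t$.
\end{example}

\begin{example}
For two unbounded nonconvex sets, rigid motions do not give generic existence. Let $A$ and $B$ be the unions of the spheres about the origin with radii $10k+1+1/k$ and $10k$, respectively, where $k\geq1$. Then $\|a-b\|>1$ on $A\times B$. If $g\in\cR$ and $\|g0\|<1$, then $\dist(A,gB)=1-\|g0\|$, and this distance is not attained.
\end{example}

\section*{Appendix}

Here we prove the lemmata of Section \ref{sec:aux}.

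\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Let $v:=p[z_0]/\|p[z_0]\|$ and $\ell(z):=f(z)+R$, so that $0\le\ell\le2R$ on $Z_R$. By \eqref{eq:rankone} there is $e$ with $e[z]=-\ell(z)v$ and $0<\|e\|\le2R$. The triangle inequality gives
\[
\|(p+se)[z]\|\geq d-s\ell(z)\qquad(z\in Z_R).
\]
Since $s\ell(z_0)\le d\le\|p[z_0]\|$, we also have
\[
\|(p+se)[z_0]\|=\|p[z_0]\|-s\ell(z_0)\le d+\delta-s\ell(z_0).
\]
By \eqref{eq:lip}, replacing $p+se$ by $q$ changes these norms by at most $\delta$. Hence every $z\in Z_R(q,\delta)$ satisfies
\[
d-s\ell(z)-\delta\le\|q[z]\|\le\|q[z_0]\|+\delta\le d+3\delta-s\ell(z_0).
\]
Thus $f(z_0)-f(z)\le4\delta/s=\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
We use the Euclidean norm. By restricting $F$ to countably many balls and extending the restrictions, we may assume that $F$ is $L$-Lipschitz on $\R^m$. Replacing $e$ by a nearby rational vector, we see that $M$ is covered by the countably many sets
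\[
M_{e,k}:=\{p\mid F(p+se)\le F(p)-|s|/2\text{ whenever }|s|\le1/k\},
\]
where $0\ne e\in\mathbb Q^m$ and $k\in\N$. Split $M_{e,k}$ into countably many pieces of diameter at most $\|e\|/k$. If $p$ and $p'=p+se+w$, with $w\perp e$, lie in one piece, then $|s|\le1/k$. Hence
\[
F(p')\le F(p)-|s|/2+L\|w\|,\qquad F(p)\le F(p')-|s|/2+L\|w\|.
\]
Adding these gives $|s|\le2L\|w\|$. So the piece is the graph of a Lipschitz function on a subset of $e^\perp$, and this function has a Lipschitz extension to $e^\perp$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $M$ be the given set. By Stone's theorem, the space has a base which is a countable union of families of pairwise disjoint open sets. Let $O$ be the union of the members $V$ of this base for which $M\cap V$ is $\sigma$-porous. A union of porous sets lying in pairwise disjoint open sets is porous. Hence $M\cap O$ is $\sigma$-porous, and $M_0:=M\setminus O$ is nonempty.

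Let $M_1$ be the set of points of $M_0$ at which $M_0$ is porous. It is a porous set. Put $N:=M_0\setminus M_1$. If a basic set $V$ misses $N$, then $M\cap V\subseteq(M\cap O)\cup M_1$ is $\sigma$-porous, so $V\subseteq O$ and $V$ misses $M_0$. Thus $N$ is dense in $M_0$. In particular $N\ne\emptyset$, and every open ball which misses $N$ misses $M_0$. A point of $N$ at which $N$ is porous would therefore belong to $M_1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:principle}]
Suppose that the conclusion fails. Then for some $\epsilon>0$ the set of $p$ with
\begin{equation}\label{eq:big}
\diam\Omega(p,\delta)>\epsilon\quad\text{for all }\delta>0
\end{equation}
is not $\sigma$-porous. By Lemma \ref{lem:kernel} it contains a nonempty set $N$ which is porous at none of its points. For $f\in D_{W^*}$ and $w\in C$ define
\[
\kappa(f):=\sup_{p\in N,\ \delta>0}\ \inf f(\Omega(p,\delta)),\qquad\phi(w):=\sup_{f\in D_{W^*}}\big(f(w)-\kappa(f)\big).
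\]
Since $C$ is bounded, $\phi$ is bounded and $1$-Lipschitz.

We claim that for all $p\in N$ and $\eta>0$ there is $\delta>0$ with $\phi\le\eta$ on $\Omega(p,\delta)$. Take $c$ from the hypothesis. Since $N$ is not porous at $p$, for all sufficiently small $s$ every ball $\BB(q,cs)$ with $\rho(p,q)\le s$ meets $N$. Fix such an $s$ for which (T) holds with some $\delta$. For $w\in\Omega(p,\delta)$ and $f\in D_{W^*}$, condition (T) provides $p'\in N$ with $f\geq f(w)-\eta$ on $\Omega(p',\delta)$. Hence $\kappa(f)\geq f(w)-\eta$, and the claim follows.

By Theorem \ref{thm:Stegall} there are $f\in D_{W^*}$ and $\theta>0$ such that the set
\[
C_0:=\{w\in C\mid(\phi-f)(w)\le\textstyle\inf_C(\phi-f)+2\theta\}
\]
has diameter at most $\epsilon$. The definition of $\phi$ gives $\inf_C(\phi-f)\geq-\kappa(f)$. Choose $p\in N$ and $\delta>0$ with $f\geq\kappa(f)-\theta$ on $\Omega(p,\delta)$. By the claim, after decreasing $\delta$ we also have $\phi\le\theta$ on $\Omega(p,\delta)$. Then $\phi-f\le-\kappa(f)+2\theta$ on this set, and so $\Omega(p,\delta)\subseteq C_0$. This contradicts \eqref{eq:big}.
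\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} {\sc Bauschke, H.~H., and Borwein, J.~M.} Dykstra's alternating projection algorithm for two sets. {\em J. Approx. Theory 79} (1994), 418--443.

\bibitem{Chak} {\sc Chakraborty, U.~S.} Some Bishop--Phelps--Bollob\'as type properties in Banach spaces with respect to minimum norm of bounded linear operators. {\em Ann. Funct. Anal. 12} (2021).

\bibitem{CG} {\sc Cheney, W., and Goldstein, A.~A.} Proximity maps for convex sets. {\em Proc. Amer. Math. Soc. 10} (1959), 448--450.

\bibitem{DMP91} {\sc De Blasi, F.~S., Myjak, J., and Papini, P.~L.} Porous sets in best approximation theory. {\em J. London Math. Soc. (2) 44} (1991), 135--142.

\bibitem{DMP92} {\sc De Blasi, F.~S., Myjak, J., and Papini, P.~L.} On mutually nearest and mutually furthest points of sets in Banach spaces. {\em J. Approx. Theory 70} (1992), 142--155.

\bibitem{DGZ} {\sc Deville, R., Godefroy, G., and Zizler, V.} {\em Smoothness and Renormings in Banach Spaces}. Longman, Harlow, 1993.

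\bibitem{DU} {\sc Diestel, J., and Uhl, Jr., J.~J.} {\em Vector Measures}. American Mathematical Society, Providence, 1977.

\bibitem{DP} {\sc Dinh, S.~T., and Pham, T.~S.} Stability of closedness of closed convex sets under linear mappings. arXiv:2001.07896.

\bibitem{ELR} {\sc Ewald, G., Larman, D.~G., and Rogers, C.~A.} The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. {\em Mathematika 17} (1970), 1--20.

\bibitem{GMMR} {\sc Garc\'{\i}a, D., Maestre, M., Mart\'{\i}n, M., and Rold\'an, \'O.} On density and Bishop--Phelps--Bollob\'as type properties for the minimum norm. arXiv:2405.01302.

\bibitem{HM} {\sc Huff, R.~E., and Morris, P.~D.} Geometric characterizations of the Radon--Nikod\'ym property in Banach spaces. {\em Studia Math. 56} (1976), 157--164.

\bibitem{Hundal} {\sc Hundal, H.~S.} An alternating projection that does not converge in norm. {\em Nonlinear Anal. 57} (2004), 35--61.

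\bibitem{Ivanov} {\sc Ivanov, G.~E.} Extremal problems for the distance between elements of two sets. {\em J. Convex Anal. 29} (2022), 767--788.

\bibitem{Kenderov} {\sc Kenderov, P.~S.} The set-valued monotone mappings are almost everywhere single-valued. {\em C. R. Acad. Bulgare Sci. 27} (1974), 1173--1175.

\bibitem{Konyagin} {\sc Konyagin, S.~V.} On approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces. {\em Soviet Math. Dokl. 21} (1980), 418--422.

\bibitem{Lau} {\sc Lau, K.-S.} Almost Chebyshev subsets in reflexive Banach spaces. {\em Indiana Univ. Math. J. 27} (1978), 791--795.

\bibitem{Li} {\sc Li, C.} On mutually nearest and mutually furthest points in reflexive Banach spaces. {\em J. Approx. Theory 103} (2000), 1--17.

\bibitem{LiXu} {\sc Li, C., and Xu, H.-K.} Porosity of mutually nearest and mutually furthest points in Banach spaces. {\em J. Approx. Theory 125} (2003), 10--25.

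\bibitem{Lin} {\sc Lin, B.-L.} Distance-sets in normed vector spaces. {\em Nieuw Arch. Wisk. (3) 14} (1966), 23--30.

\bibitem{Luo} {\sc Luo, X.} Characterizations and uniqueness of mutually nearest points for two sets in normed spaces. {\em Numer. Funct. Anal. Optim. 35} (2014), 611--622.

\bibitem{Pai} {\sc Pai, D.~V.} Proximal points of convex sets in normed linear spaces. {\em Yokohama Math. J. 22} (1974), 53--78.

\bibitem{RC} {\sc Reem, D., and Censor, Y.} The best approximation pair problem relative to two subsets in a normed space. arXiv:2403.18767 (version of September 7, 2026).

\bibitem{Schneider} {\sc Schneider, R.} {\em Convex Bodies: The Brunn--Minkowski Theory}, second ed. Cambridge University Press, Cambridge, 2014.

\bibitem{Stechkin} {\sc Stechkin, S.~B.} Approximation properties of sets in normed linear spaces (Russian). {\em Rev. Math. Pures Appl. 8} (1963), 5--18.

\bibitem{Stegall} {\sc Stegall, C.} Optimization of functions on certain subsets of Banach spaces. {\em Math. Ann. 236} (1978), 171--176.

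\bibitem{Zajicek} {\sc Zaj\'{\i}\v{c}ek, L.} Smallness of sets of nondifferentiability of convex functions in non-separable Banach spaces. {\em Czechoslovak Math. J. 41} (1991), 288--296.

\end{thebibliography}

\end{document}
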